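# Optimal Simplification of Causal Effect Expressions Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability of a causal effect can be decided in polynomial time, but the resulting expression may be far longer than necessary. We determine the complexity of finding out how short it can be made. Deciding whether an effect has an expression with at most $k$ probability terms, combined by sums, products and quotients, is NEXP-complete when $k$ is written in binary. This holds for a single treatment and a single outcome. The problem remains NEXP-hard when an error factor of $2^{n^\delta}$ is tolerated, where $n$ is the number of vertices and $\delta>0$ is a constant.

It follows, without any unproved assumption, that every polynomial-time procedure for identification and simplification is exponentially far from optimal on some graphs. For every $\varepsilon>0$, it is also PSPACE-hard to distinguish effects that need at most $2^{n^\varepsilon}$ terms from effects that need at least $2^{n^{1-\varepsilon}}$ terms.

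## 1. Introduction

A symbolic algorithm can be correct and complete and still return answers that nobody would want to read. One then looks for a second algorithm that shortens the answers, preferably with a guarantee that little room for improvement is left.

We study this question for causal effects in graphical models. The ID algorithm finds an expression for every identifiable effect (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). Tikka and Karvanen (2017) observed that its output is often needlessly complicated and asked whether a simpler expression solves the same problem. Shorter expressions are easier to interpret and often easier to estimate. Their algorithm eliminates individual summations, and they make no claim that its result is the simplest possible.

We show that no polynomial-time procedure can come with such a guarantee, even approximately. Determining the length of the shortest expression is complete for nondeterministic exponential time, and the hardness survives exponentially large errors.

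Section 2 defines expressions and states the main theorem. Section 3 shows that the validity of an expression is always witnessed by cancellations and elementary summations. Section 4 constructs graphs in which these cancellations force the terms to encode a list of bit strings with prescribed balance properties. The transcripts of an interactive proof form such a list, and the main theorem follows in Section 5. Section 6 contains examples. The longer proofs are in the appendices.

As a motivating example, consider the napkin graph, with edges $W\to Z\to X\to Y$, $W\leftrightarrow X$ and $W\leftrightarrow Y$. Here
$$
P_x(y)=\frac{\sum_w P(x,y\mid w,z)P(w)}{\sum_{w'}P(x\mid w',z)P(w')}. \tag{1}
$$
The mechanism of $Z$ is divided out before $W$ is summed over. This requires a second copy of that mechanism, evaluated at the same $w$, and only one of the two holders of $w$ can then use the summation. Our lower bounds come from counting such pairs. Our upper bounds come from letting different terms supply each other with the copies they need.

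The closest earlier work concerns particular simplification methods. Tikka and Karvanen (2018) prune the graph during identification. Lodato et al. (2026a) speed up and strengthen the elimination of summations, and Lodato et al. (2026b) describe where sums and quotients arise in the output of ID. Freni et al. (2026) study the verification of a given formula, and Dechter et al. (2025) bound the cost of evaluating one. Schulman and Srivastava (2016) show that identification can amplify errors enormously.

Hardness results are known for choosing experiments (Akbari et al., 2022) and for satisfiability in probabilistic languages with summation (van der Zander et al., 2023). In our problem the effect is already identifiable, and the difficulty lies in choosing among its expressions.

## 2. Probabilistic Expressions

Let $G$ be a semi-Markovian graph on a set $\mathbf V$ of $n$ vertices. A *model* for $G$ has independent latent variables, one for each bidirected edge and one private to each vertex. All variables have finite state spaces. Each vertex has a strictly positive conditional distribution given its observed and latent parents. The *C-components* of an induced subgraph $G[\mathbf T]$ are its connected components under bidirected edges.

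**Definition 1 (Expression).** Each vertex $V$ has an unlimited supply of *indices* $v,v',\dots$ of *sort* $V$, ranging over its states. A *term* is a probability $P(\mathbf a\mid\mathbf b)$ with one index for each vertex of two disjoint sets $\mathbf A\neq\emptyset$ and $\mathbf B$. An *expression* is built from terms by products, reciprocals, and sums over an index that occurs free. Its *length* is the number of occurrences of terms.

**Definition 2 (Shortest length).** An expression *identifies* $P_{\mathbf x}(\mathbf y)$ if it equals this probability in every model for $G$, for all values of its free indices. As in (1), there may be free indices other than $\mathbf x$ and $\mathbf y$. We write $L=L(G,\mathbf X,\mathbf Y)$ for the least length of such an expression.

We use the factors
$$
Q[\mathbf T]=\sum_{\mathbf u}P(\mathbf u)\prod_{V\in\mathbf T}P(v\mid \mathrm{pa}_V,\mathbf u_V),
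$$
which are functions of $\mathbf T$ and its parents. They have the following properties (Tian and Pearl, 2002, 2003).

- **(Q1)** $Q[\mathbf T]$ is the product of $Q[\mathbf D]$ over the C-components $\mathbf D$ of $G[\mathbf T]$.
- **(Q2)** If $V\in\mathbf T$ has no child in $\mathbf T$, then $\sum_vQ[\mathbf T]=Q[\mathbf T\setminus\{V\}]$. In particular, $Q[\mathbf T]=P(\mathbf t)$ if $\mathbf T$ contains all its ancestors.
- **(Q3)** Each $Q[\mathbf D]$ in (Q1) is a product of quotients of marginals of $Q[\mathbf T]$.
- **(Q4)** $P_{\mathbf x}(\mathbf y)=\sum_{\mathbf a\setminus\mathbf y}Q[\mathbf A]$, where $\mathbf A$ consists of $\mathbf Y$ and its ancestors in $G[\mathbf V\setminus\mathbf X]$.

For an identifiable effect, ID reaches each C-component of $G[\mathbf A]$ from $\mathbf V$ by deleting vertices. Each deletion can be written with at most three copies of the current factor, so $L\le n3^n$.

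**Theorem 3 (Complexity of simplification).**

1. Given $G,\mathbf X,\mathbf Y$ and an integer $k$ in binary, deciding whether $L\le k$ is NEXP-complete.
2. There is a constant $\delta>0$ such that it is NEXP-hard to distinguish $L\le k$ from $L>2^{\lceil n^\delta\rceil}k$.
3. For every fixed $0<\varepsilon<1/2$, it is PSPACE-hard to distinguish $L\le2^{n^\varepsilon}$ from $L\ge2^{n^{1-\varepsilon}}$.

The hardness statements hold under polynomial-time many-one reductions, for identifiable effects with $|\mathbf X|=|\mathbf Y|=1$.

A polynomial-time algorithm such as ID represents a long expression by storing repeated subexpressions only once. The length of the expression can be computed from this representation in polynomial time. Since $\mathrm P\ne\mathrm{NEXP}$ by the time hierarchy theorem, part 2 has an unconditional consequence.

**Corollary 4.** Suppose that a polynomial-time algorithm returns an expression for every identifiable effect, possibly stored with shared subexpressions. Then on infinitely many inputs this expression is more than $2^{n^\delta}$ times as long as the shortest one.

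## 3. Cancellation

A lower bound on $L$ must apply to every valid expression, however it was found. We therefore need a description of all identities between expressions.

**Definition 5 (Form).** An *atom* is a factor $Q[\mathbf D]$, where $\mathbf D$ is nonempty and connected by bidirected edges, with one index for each member and each parent of $\mathbf D$. Forms and blocks are defined together, recursively. A *form* is
$$
\varphi=\sum_I\frac{\alpha_1\cdots\alpha_a}{q_1\cdots q_c},\qquad a,c\ge0,
$$
where $I$ is a finite set of indices, the $\alpha_i$ are atoms, and the *denominators* $q_i$ are atoms or blocks. The $\alpha_i$ and $q_i$ are its *entries*.

An entry *meets* a set of indices if one of its free indices belongs to that set. Two indices are *adjacent* if they are free in a common entry. The form is a *block* if $I$ is nonempty, connected, and met by every entry.

We identify forms that differ only in the order of entries or the names of bound indices. For a nonempty connected set $I'\subseteq I$, let $\varphi[I']$ be the block that sums over $I'$ and has the entries of $\varphi$ that meet $I'$.

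Every expression built from atoms can be arranged as a form, keeping its atoms and bound indices. To see this, give all bound indices distinct names. A form factorizes into the blocks $\varphi[I']$ for the components $I'$ of $I$ and the entries that do not meet $I$. Conversely, a sum of a product of atoms and blocks with exponents $\pm1$ becomes a form when the summations of the numerator blocks are moved to the front.

Two rules preserve the value of a form.

- **Rule C.** If a denominator equals a numerator atom or a block $\varphi[I']$, delete both. Deleting $\varphi[I']$ means deleting $I'$ and the entries that meet it.
- **Rule S.** Suppose that $v\in I$ occurs in only one entry, that this entry is a numerator atom $Q[\mathbf D]$, and that $V\in\mathbf D$ has no child in $\mathbf D$. Delete $v$, and replace the atom by the atoms of the C-components of $G[\mathbf D\setminus\{V\}]$.

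The rules may also be applied inside a nested block, after which the result is rearranged as a form. Each step decreases the number of bound indices plus the total size of the sets $\mathbf D$. The process therefore ends in an *irreducible* form.

**Theorem 6 (Cancellation).** Two irreducible forms that have the same value in every model are equal.

The proof is in Appendix A. It extends the independence of graph homomorphism counts (Erdős et al., 1979; Lovász, 2012) to nested quotients.

We use the theorem to follow individual terms. Given an expression of length $L$, write its terms using at most $2L$ marginals. Write each marginal as a sum of $\prod_{\mathbf D}Q[\mathbf D]$ over fresh indices, where $\mathbf D$ runs over the C-components of $G$. We call each such marginal a *strand*. A strand has one index for each vertex.

Now fix a sequence of rules leading to an irreducible form. At each moment, the atoms descending from a strand are those of the C-components of some $G[\mathbf T]$. The vertices of $\mathbf T$ are *present* in the strand. Rule S removes one vertex, and we say that the strand *sums* it. Rule C deletes two equal objects and thereby pairs their atoms. For each pair, we say that the two strands *cancel* the corresponding C-component *against* each other.

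**Lemma 7.**

1. A strand sums $V$ only when no child of $V$ is present.
2. If $V$ is removed while another vertex of its C-component remains, then $V$ is summed.
3. If $\ell$ cancels $\mathbf D$ against $\ell'$ and later sums a parent $V$ of $\mathbf D$, then $\ell'\ne\ell$, and $\ell'$ never sums $V$.

**Proof.** The first two claims follow directly from the rules. For the third, the atoms of a strand have disjoint vertex sets, so $\ell'\neq\ell$. The index of $V$ in $\ell$ survives the cancellation, so it is free in the two deleted objects. It is therefore also the index of $V$ in $\ell'$. Rule S deletes this index only once. ∎

## 4. Graphs for Balance Systems

Our intermediate problem asks for a small sample space with prescribed properties, in the spirit of Koller and Megiddo (1994).

**Definition 8 (Balance system).** A *balance system* consists of a formula $\Phi$ in conjunctive normal form on $m$ bits and a collection of *tests* $(J_s,t_s)$, where $J_s\subseteq\{1,\dots,m\}$ and $t_s\in\{1,\dots,m\}\setminus J_s$. A *record* is a string $r$ that satisfies $\Phi$.

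A nonempty list of records, with repetitions allowed, is *$\gamma$-balanced* if its empirical distribution $\mu$ satisfies
$$
\sum_u\bigl|\mu(r_{J_s}=u,\ r_{t_s}=0)-\mu(r_{J_s}=u,\ r_{t_s}=1)\bigr|\le\gamma
$$
for every $s$. Let $\Lambda_\gamma$ be the least length of such a list, or $\infty$ if none exists.

Thus a test asks that one bit be nearly fair given certain other bits.

We represent records by strings $\omega=(\omega_0,\dots,\omega_m)$ through $r_i=\omega_i\oplus\omega_0$. A string and its complement represent the same record. A *literal* is a condition $\omega_i=a$. Let $c_i$ be the clause $(\omega_i=0\vee\omega_i=1)$.

The formula $\Phi^*$ consists of $c_0,\dots,c_m$ and two clauses for each clause of $\Phi$. The first is the clause itself with $\omega_0=1$ added. The second has all literals negated and $\omega_0=0$ added. Then $\omega$ satisfies $\Phi^*$ exactly when it represents a record.

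**Definition 9 (Graph of a balance system).** For $d\ge1$, the graph $G_d$ has vertices $X,Y$ and $d$ levels. Level $j$ contains:

- two vertices $H_j$ and $F_j$;
- vertices $W_{j,\lambda}$ and $Z_{j,\lambda}$ for each literal $\lambda$;
- vertices $R_{j,s}$, $N_{j,s,0}$ and $N_{j,s,1}$ for each test $s$.

Their edges are
$$
H_j\leftrightarrow W_{j,\lambda}\to Z_{j,\lambda},\qquad H_j\to F_j,\qquad H_j\to N_{j,s,a}\to R_{j,s}.
$$
To *tie* a vertex $V$ to a clause $\lambda_1\vee\dots\vee\lambda_p$ means to add new *path vertices* $A_1,\dots,A_p$ to the level, with edges
$$
V\leftrightarrow A_1\leftrightarrow\dots\leftrightarrow A_p\leftrightarrow H_j,\qquad A_i\to W_{j,\lambda_i}.
$$
We tie

- $F_j$ to every clause of $\Phi^*$;
- $R_{j,s}$ to $c_i$ for every $i\in J_s\cup\{0\}$;
- $N_{j,s,a}$ to the one-literal clause $\omega_{t_s}=1-a$.

Let $\mathbf K_j$ consist of all $Z_{j,\lambda}$ and $R_{j,s}$, and put $\mathbf K_{d+1}=\{X\}$ and $H_{d+1}=Y$. For $1\le j\le d$, join $H_j$ by bidirected edges to $H_{j+1}$ and to every vertex of $\mathbf K_{j+1}$. Add a directed edge from every vertex of $\mathbf K_j\cup\{F_j\}$ to every vertex of $\mathbf K_{j+1}$. Finally, add $X\to Y$.

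Informally, a strand passes level $j$ by summing $H_j$. It first chooses a record by summing some of the vertices $W_{j,\lambda}$, and the ties of $F_j$ check that the record is valid. The C-component of $R_{j,s}$ then displays the bits in $J_s$. It must cancel against an identical component of another strand, and the vertices $N_{j,s,a}$ force that strand to have the opposite value of bit $t_s$.

**Theorem 10 (Length and balance).** The effect $P_x(y)$ is identifiable in $G_d$. For every $0<\gamma\le1$,
$$
\tfrac12\min\Bigl\{\Lambda_\gamma,\ 2^{\gamma d/(2m+4)}\Bigr\}\ \le\ L\ \le\ 4(d+1)(n+1)\Lambda_0 .
$$

The proof is in Appendix B.

## 5. Hardness of Simplification

Interactive proofs give balance systems with a large gap between $\Lambda_0$ in positive instances and $\Lambda_\gamma$ in negative ones. The next result is proved in Appendix C.

**Theorem 11.** For every language in NEXP, an input of length $\kappa$ can be mapped in polynomial time to a balance system and an integer $1\le\tau\le m$ with the following properties, where $\gamma=1/(3\tau)$.

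1. If the input is in the language, then $\Lambda_0\le2^\tau$.
2. Otherwise, $\Lambda_\gamma\ge2^{\tau+(\kappa-1)/2}$.

For a language in PSPACE, the second conclusion can be replaced by $\Lambda_\gamma=\infty$.

**Proof of Theorem 3.** An expression with at most $k$ terms has at most $kn$ sums, and consecutive reciprocals can be deleted. Its description therefore has size polynomial in $k$ and $n$.

The right side of (Q4), factorized by (Q1), is irreducible, because each summed vertex has a child in $\mathbf A$. By Theorem 6, an expression is valid exactly when the rules reduce it to this form. We can guess the expression, the sequence of rules and the renamings used by Rule C, and check them in time polynomial in $k$ and $n$. The problem is thus in NEXP.

For hardness, apply Theorem 11 to a fixed NEXP-complete language, and take
$$
d=3\tau(2m+4)(\tau+\kappa),\qquad k=4(d+1)(n+1)2^\tau .
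$$
Theorem 10 gives $L\le k$ in the positive case and $L\ge2^{\tau+(\kappa-3)/2}$ in the negative case. We have $n\le\kappa^c$ for an integer constant $c$. With $\delta=1/(2c)$, the ratio of the two bounds exceeds $2^{\lceil n^\delta\rceil}$ for all large $\kappa$. Short inputs can be padded. This proves parts 1 and 2.

For part 3, use a PSPACE-complete language. Let $s$ be the size of the balance system, and take $d=s^a$ for an integer constant $a>4/\varepsilon$. Then $s^a\le n=O(s^{a+2})$. For large $s$, the positive case gives $\log_2L=O(s)\le n^\varepsilon$. The negative case gives $\log_2L=\Omega(s^{a-2})\ge n^{1-\varepsilon}$. ∎

## 6. Examples

We first return to (1). Its numerator has three strands, $P(w,z,x,y)$, $P(w,z)$ and $P(w)$. After their marginalizations have been carried out by Rule S, it reads
$$
\sum_w\frac{Q[W,X,Y]\,Q[Z]\cdot Q[W]}{Q[W]\,Q[Z]}.
$$
The first two strands cancel $\{Z\}$, and the last two cancel $\{W\}$. The first strand then sums $W$, which leaves $Q[X]Q[Y]$. The denominator of (1) reduces to $Q[X]$ in the same way, and a final cancellation gives $Q[Y]=P_x(y)$.

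Next, take a balance system with no clauses and the tests $(\{1,\dots,t-1\},t)$ for $t=1,\dots,m$. Then $\Lambda_0=2^m$. Inequality (3) of Appendix C shows that a $(1/m)$-balanced list has entropy at least $m-1$. With $d=m^2(2m+4)$, Theorem 10 determines the shortest length up to a polynomial factor:
$$
2^{m-2}\le L\le4(d+1)(n+1)2^m .
$$

Finally, take a system with no tests. If $\Phi$ is satisfiable, then $L=O(n^2)$. Otherwise $L\ge2^{d/(2m+4)-1}$. Graphs with the same layered structure can therefore have either short or exponentially long optimal expressions.

## 7. Discussion

Identification and optimal simplification have very different complexities. The first is solvable in polynomial time, and the second is NEXP-complete. Since $\mathrm{NP}\ne\mathrm{NEXP}$ (Cook, 1973), the statement $L\le k$ does not even have polynomial-size certificates that can be checked in polynomial time. Polynomial-time combinations of pruning, latent projection and symbolic elimination are all subject to Corollary 4.

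The result concerns the operations used by identification algorithms, and expressions that are valid for all finite state spaces. We have not treated addition or subtraction of different expressions. The upper bound in Theorem 10 uses several copies of a variable at once, so we have not classified the variant in which each variable has only one name. The lower bound applies to that variant as well.

The input in Theorem 3 is the graph. It could equally include the output of ID stored with shared subexpressions. If the input is instead an expression written out in full, then Theorem 6 places the search for a shorter one in NP. It remains to find useful classes of graphs in which nearly shortest expressions can be constructed efficiently.

## Appendix A. Proof of Theorem 6

We first prove an independence statement for unrestricted tables, and then express the factors $Q[\mathbf D]$ through such tables.

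### A.1 Unrestricted tables

In Sections A.1 and A.2, atoms are table symbols applied to indices of distinct sorts, and all denominators are blocks. A form is *reduced* if Rule C applies neither to it nor to any nested block. By the factorization in Section 3, reduced forms correspond bijectively to monomials in atoms and reduced blocks, where blocks may have negative exponents.

The *depth* of a block is $0$ if it has no denominators. Otherwise it is one more than the largest depth of a denominator.

An *interpretation* gives each sort a finite set of states with nonnegative weights of positive total, and gives each symbol a positive table. Sums are weighted. The free indices are assigned distinct states of weight zero.

To *unfold* a denominator $q$ is to multiply the summand by $q/q$ and move the summation of the new numerator, with fresh indices, to the front. The entries of this *copy* of $q$ become entries of the form, and its denominators can be unfolded in turn. Rule C undoes an unfolding.

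**Lemma 12.** If the same form is obtained from a reduced form $\varphi$ by $t$ unfoldings and from a reduced form $\varphi'$ by $t'$ unfoldings, then $\varphi=\varphi'$ and $t=t'$.

**Proof.** Let $\psi$ have reduced denominators. Consider two applications of Rule C, with denominators $q=\psi[I']$ and $p=\psi[I'']$. If $I'=I''$, they give equal results.

If $I'\cup I''$ is disconnected, the two blocks have no entry in common, and neither has $p$ or $q$ as an entry. When $p$ and $q$ are different occurrences, the steps commute. When they are the same occurrence, the results are equal.

The remaining case, in which $I'\ne I''$ and $I'\cup I''$ is connected, cannot occur. If $I''\not\subseteq I'$, some index of $I''\setminus I'$ is adjacent to $I'$ and hence free in $q$. Then $q$ is a denominator of $\psi[I'']=p$, so it has smaller depth than $p$. By symmetry, one set must contain the other, say $I'\subsetneq I''$. But then Rule C applies inside $\psi[I'']=p$, which is reduced.

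Thus two steps either agree or have a common successor after one further step each. By induction, as in the diamond argument of Newman (1942), all maximal sequences of steps have the same length and the same end. ∎

For a new index $b$, define a signed sum of forms $\partial_b\varphi$ recursively. It has two kinds of summands.

1. For each index of $I$ with the sort of $b$, make that index free and rename it $b$.
2. For each occurrence of a denominator $q$ and each summand $\pm q'$ of $\partial_bq$, multiply the summand of $\varphi$ by $\mp q'/q$ and move the summation of $q'$ to the front.

By the product and quotient rules, $\partial_b\varphi$ is the derivative of $\varphi$, at zero, with respect to the weight of the state assigned to $b$. Each summand is obtained by some number $t$ of unfoldings followed by freeing one index, and it has sign $(-1)^t$.

**Lemma 13.** If $\varphi$ is reduced, so is every summand of $\partial_b\varphi$.

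**Proof.** Let $q$ be a block, and let $q'$ be a summand of $\partial_bq$ with summation set $I^*$. Call the indices of $I^*\cup\{b\}$ *new*. Induction on the depth shows that:

- the new indices form a connected set that is met by every entry of $q'$;
- every free index of $q$ is free in an entry of $q'$;
- all denominators of $q'$ have smaller depth than $q$.

We prove the lemma by induction on depth as well. Freeing an index creates no application of Rule C. Consider a summand $\psi$ of the second kind, and suppose that a denominator $p$ equals $\psi[I']$.

Suppose first that $p$ equals a denominator of $\varphi$. Then no new index is free in $\psi[I']$. If $I'$ met an entry of $q'$, connectedness would force all new indices into $I'$, including the free index $b$. Hence $I'$ meets no entry of $q'$. It therefore contains no new index and no free index of $q$. Thus $\psi[I']=\varphi[I']$, which contradicts the reducedness of $\varphi$.

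Otherwise $p$ is a denominator of $q'$. Its depth is smaller than that of $q$, so $q$ is not an entry of $\psi[I']$, and $I'$ contains no free index of $q$. Since $I'$ is connected, either $I'\subseteq I^*$ or $I'\subseteq I$. The first case contradicts the reducedness of $q'$. In the second, $\psi[I']$ has no new free index, whereas $p$ has one. ∎

### A.2 Independence

**Proposition 14.** Atoms and reduced blocks are algebraically independent as functions of the interpretation.

**Proof.** Atoms are independent because they are distinct table entries. Assume that atoms and reduced blocks of depth less than $h$ are independent. Suppose that
$$
\sum_\varphi c_\varphi\varphi=0 \tag{2}
$$
is a polynomial relation among atoms and blocks of depth at most $h$. Its monomials are written as distinct reduced forms, and all $c_\varphi$ are nonzero.

For $h=0$, let the *core* of $\varphi$ be its summation set. For $h\ge1$, let it consist of the indices in the summation set that are free in a denominator of depth $h-1$. Choose $\varphi_0$ with a largest core. This core is nonempty by the induction hypothesis. Let $\nu$ exceed the size of every summation set in (2), nested ones included.

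The *full unfolding* of a form is obtained by unfolding each denominator $2\nu$ times and treating each copy in the same way, recursively. Take the full unfolding of $\varphi_0$ and make all its outer summation indices free. Call these indices $b_1,\dots,b_g$, listing each copy after the one that contains its denominator. Call the resulting form $\psi$ and its numerator $\Delta$.

Apply $\partial_{b_1},\dots,\partial_{b_g}$ in this order to (2). All summands are reduced by Lemma 13, and $\psi$ occurs among those coming from $\varphi_0$.

Call an atom *loose* if all its indices are free. Its table entry involves only states of weight zero, so it affects no block. The summands whose loose atoms have product $\Delta$ therefore add up to zero on their own.

*Claim: in each such summand, coming from $\varphi$, the entire core of $\varphi$ has been made free.*

For $h=0$, this holds because $g$ indices have been freed and $\varphi$ has at most $g$.

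For $h\ge1$, we use a finite version of the graph rank of Schmidt (1983). The empty graph has rank $-1$. A graph has rank at most $t+1$ if fewer than $\nu$ vertices can be deleted from each component so as to leave rank at most $t$. Rank does not increase on passing to subgraphs. A connected graph containing $\nu$ disjoint subgraphs of rank at least $t\geq0$ has rank at least $t+1$.

Associate with an unfolding the graph on its outer summation indices in which two indices are joined when they share a numerator atom. Induction on $t$ gives two facts about a block of depth $t$.

- Every unfolding has rank at most $t$. To see this, delete the original summation set.
- The full unfolding is connected and has rank at least $t$. Each free index of the block shares an atom with one of its vertices.

The summand under consideration comes from an unfolding of $\varphi$, with graph $U$. Since its loose atoms have product $\Delta$, the graph of the full unfolding of $\varphi_0$ is a subgraph of $U$.

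Delete the core of $\varphi$ from $U$. The copies of denominators of depth $h-1$ become separated from everything else. The remainder consists of fewer than $\nu$ original indices and copies of smaller depth. Hence the resulting graph has rank at most $h-1$.

An index $\beta$ in the core of $\varphi_0$ is adjacent to $2\nu$ disjoint connected graphs of rank at least $h-1$. At least $\nu$ of them avoid the core of $\varphi$. If $\beta$ also avoided that core, a subgraph of rank at least $h$ would survive the deletion. So the core of $\varphi_0$ is contained in the core of $\varphi$. They are equal by the choice of $\varphi_0$, which proves the claim.

By the claim, the selected summands involve only blocks of depth less than $h$. By the induction hypothesis they cancel formally.

Now consider a summand equal to $\psi$, coming from $\varphi$. Binding $b_1,\dots,b_g$ again gives a common unfolding of $\varphi$ and $\varphi_0$. By Lemma 12, $\varphi=\varphi_0$, and the number of unfoldings is the same for all such summands. They therefore have the same sign, and the coefficient of $\psi$ is a nonzero multiple of $c_{\varphi_0}$. This is a contradiction. ∎

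### A.3 Causal factors

Introduce a sort for each latent variable and a positive table $f_V(v,\mathrm{pa}_V,\mathbf u_V)$ for each vertex. Put $g_V=\sum_vf_V$. Uniform latent variables and the conditional distributions $f_V/g_V$ define a model. Up to factors $\sum_u1$ for latent sorts, $Q[\mathbf D]$ equals the block
$$
Q[\mathbf D]^\circ=\sum_{\mathbf u}\prod_{V\in\mathbf D}\frac{f_V}{g_V},
$$
where $\mathbf u$ runs over the latent parents of $\mathbf D$.

For a form $\varphi$ as in Definition 5, let $\varphi^\circ$ be obtained by substituting these blocks, with fresh latent indices for each atom, and moving numerator summations to the front. The translation takes blocks to blocks. It is injective, since the original atoms are recovered by grouping the tables that are connected through latent indices.

*If $\varphi$ is irreducible, then $\varphi^\circ$ is reduced.* The blocks $g_V$ and $Q[\mathbf D]^\circ$ are reduced, so by induction it suffices to examine the outer level. Suppose that a denominator $p$ equals $\varphi^\circ[I']$.

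If $p=g_V$, then $I'$ is a single index of sort $V$, and the only entry meeting it is one table $f_V$. Rule S then applies to $\varphi$.

Otherwise $p$ has no free latent index. If $I'$ meets an entry coming from a numerator atom of $\varphi$, it must therefore contain all latent indices of that atom. Thus $\varphi^\circ[I']$ is the translation either of one numerator atom or of $\varphi[I_0]$, where $I_0$ is the set of observed indices in $I'$. By injectivity, Rule C applies to $\varphi$. Both cases contradict irreducibility.

Now let the irreducible forms $\varphi_1$ and $\varphi_2$ agree in every model. With unit weights, $\varphi_1^\circ$ and $\varphi_2^\circ$ agree up to a fixed monomial in the blocks $\sum_u1$. Duplicating states extends this identity to positive integer weights. Both sides are rational in the weights, so it extends to every interpretation.

Neither translation contains a block $\sum_u1$ of latent sort. Proposition 14 gives $\varphi_1^\circ=\varphi_2^\circ$, and hence $\varphi_1=\varphi_2$. ∎

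## Appendix B. Proof of Theorem 10

When the level is fixed, we omit its subscript.

### B.1 Identifiability

Start from $Q[\mathbf V]$ and remove the levels in order. Once the earlier levels are gone, each $Z_\lambda$ is a C-component and can be divided out by (Q3). Sum all $W_\lambda$ and then all path vertices. Now $F$, the $R_s$ and the $N_{s,a}$ are C-components and can be divided out, after which $H$ can be summed.

At the end we have $Q[X,Y]=Q[X]Q[Y]$. By (Q3) and (Q4), this identifies $Q[Y]=P_x(y)$.

### B.2 Lower bound

Reduce a valid expression of length $L$. By Theorem 6, the result is the atom $Q[Y]$. Let $M_0$ be the set of all strands, so that $|M_0|\le2L$. For $j\ge1$, let $M_j$ consist of the strands that sum $H_j$ while some vertex of $\mathbf K_{j+1}$ is present.

Lemma 7(2) gives the following observation, which is trivial for $j=1$.

$(*)$ If a strand ever has a C-component that meets $\mathbf K_j$ and omits $H_{j-1}$, then it belongs to $M_{j-1}$.

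The strand carrying the final atom never loses $Y$. It must sum $H_d$, and it can neither sum nor cancel $X$ before doing so. Hence $M_d\ne\emptyset$.

Fix $j$ with $M_j\neq\emptyset$, and let $\ell\in M_j$. Call an event in $\ell$ *early* if it occurs before $\ell$ sums $H$. The vertex $F$ and the vertices of $\mathbf K_j$ cannot be summed early, since they have a child in $\mathbf K_{j+1}$ that is still present. A C-component cancelled early contains neither $H$ nor its neighbour $H_{j-1}$.

Let $S(\ell)$ be the set of literals $\lambda$ for which $W_\lambda$ is removed early. These vertices are summed, since they are joined to $H$. A path vertex can be summed early only if its literal belongs to $S(\ell)$.

*If a vertex is cancelled early, then every clause tied to it contains a literal of $S(\ell)$.* Indeed, the path of that clause must have lost an inner vertex beforehand. The first inner vertex to be removed was still connected to $H$, so it was summed.

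The child $F$ of $H$ must be cancelled early. Thus $S(\ell)$ meets every clause of $\Phi^*$. In particular, it contains at least one literal for each coordinate.

**Most strands choose a record.** If $\lambda\in S(\ell)$, then $Z_\lambda$ is cancelled before $W_\lambda$ is summed. By $(*)$, both $\ell$ and its partner in this cancellation lie in $M_{j-1}$. In particular, $M_j\subseteq M_{j-1}$. Put $e=|M_{j-1}|-|M_j|$.

By Lemma 7(3), the partner never sums $W_\lambda$. Different strands have different partners, since a strand loses $Z_\lambda$ only once. So at most $|M_{j-1}|/2$ strands of $M_j$ have $\lambda\in S(\ell)$.

Adding this bound for the two literals of a coordinate shows that at most $e$ strands of $M_j$ contain both. Call $\ell\in M_j$ *regular* if $S(\ell)$ has exactly one literal for each coordinate. All but $(m+1)e$ strands of $M_j$ are regular. Each regular strand determines a string $\omega$ satisfying $\Phi^*$, and hence a record.

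**The records are nearly balanced.** Fix a test $s$ and a regular strand $\ell$ with $\omega_{t_s}=a$. The child $N_{s,a}$ of $H$ is removed early. Its clause is false, so it is summed. Before that, $R_s$ must be cancelled, and by $(*)$ its partner $\ell'$ lies in $M_{j-1}$.

For $i\in J_s\cup\{0\}$, write the path of $c_i$ as
$$
R_s\leftrightarrow A_{i,0}\leftrightarrow A_{i,1}\leftrightarrow H.
$$
If $\omega_i=0$, then $A_{i,1}$ cannot be removed early, so $A_{i,0}$ is absent when $R_s$ is cancelled. If $\omega_i=1$, then $A_{i,0}$ can be neither summed early nor cancelled before $R_s$, so it belongs to the cancelled component. The component therefore determines $\omega$ on $J_s\cup\{0\}$.

If $\ell'$ is regular, its string agrees with $\omega$ on these coordinates. By Lemma 7(3), it never sums $N_{s,a}$, so its string has the opposite value at $t_s$. The two records thus agree on $J_s$ and differ at $t_s$. At most $(m+2)e$ strands of $M_{j-1}$ are not regular members of $M_j$. Hence at most this many regular strands are left out of such pairs.

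Put $\eta=\gamma/(2m+4)$. If $e\le\eta|M_j|$, then at least half of $M_j$ is regular, and at most $\gamma|M_j|/2$ regular strands are unpaired for any test. Their records form a $\gamma$-balanced list, so $2L\ge\Lambda_\gamma$.

If this happens at no level, then $|M_{j-1}|\ge(1+\eta)|M_j|$ for every $j$, and
$$
2L\ge(1+\eta)^d\ge2^{\eta d}.
$$

### B.3 Upper bound

We maintain an expression $E$ whose value is a product of factors $Q[\mathbf T_\ell]^{\pm1}$, each with specified indices. Three operations shrink the sets $\mathbf T_\ell$.

- *Cancel.* Equal C-components with equal indices and opposite exponents disappear from the value. The expression is unchanged.
- *Sum.* Suppose that $V\in\mathbf T_\ell$ has no child in $\mathbf T_\ell$ and that its index $v$ occurs in no other factor. Replace $E$ by $\sum_vE$ or by $(\sum_vE^{-1})^{-1}$, according to the exponent. This removes $V$ without changing the length.
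- *Discard.* Suppose that $\mathbf D$ is a C-component of $G[\mathbf T_\ell]$ whose outside parents have no parents and no bidirected edge to $\mathbf D$. By (Q1) and (Q2), $Q[\mathbf D]$ is the conditional probability of $\mathbf D$ given those parents. One additional term removes $\mathbf D$.

Take a $0$-balanced list of length $\Lambda_0$. For each test, pair its entries so that paired records agree on $J_s$ and differ at $t_s$.

**Initial factors.** There is one factor for each triple $\ell=(r,\sigma,b)$, where $r$ is an entry of the list, $\sigma=\pm1$, and $b\in\{0,\dots,2d+1\}$ is its *batch*. Its exponent is $\sigma(-1)^b$. Its string $\omega$ is the representation of $r$ with $\omega_0=b\bmod2$.

For $b\in\{2j-2,2j-1\}$ with $j\le d$, let $\mathbf T_\ell$ contain the levels below $j$, together with the $W$ vertices, $Z$ vertices and path vertices of level $j$. In the last two batches, let it contain all levels. In these last batches, also add $X,Y$ to one factor of exponent $+1$, and add $X$ to one factor of exponent $-1$. All these sets contain their ancestors, so each initial factor is a single term.

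**Indices.** All factors use the same indices for $X$, $Y$, the $F_j$ and the vertices of the $\mathbf K_j$. At level $j$, indices are also shared in the following two ways.

Order the batches $2j-2,\dots,2d+1$ cyclically. The factor $(r,\sigma,b)$ shares the index of $W_\lambda$, for each literal true in its string, with the factor having the same $r,\sigma$ in the preceding batch. These two factors have opposite exponents and complementary strings. Thus every $W$ index is shared by exactly two factors.

For $b\ge2j$ and a test $s$, the *mate* of $(r,\sigma,b)$ is $(r',-\sigma,b)$, where $r'$ is paired with $r$ for that test. Mates share the indices of $N_{s,0}$ and $N_{s,1}$. They also share those of the vertices $A_{i,0}$ on the paths of $R_s$ for which $\omega_i=1$.

All other indices are private to their factor.

**Removing a level.** Suppose that the levels below $j$ have been removed. Each $Z_\lambda$ is now a C-component, and these components cancel in pairs along the cycles. In batches $2j-2$ and $2j-1$, what remains consists of single $W$ vertices and segments of paths. Discard them.

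Treat the batches $b=2j,\dots,2d+1$ in increasing order. Carry out each of the following steps for the entire batch before the next step.

1. Sum $W_\lambda$ for every true literal. Its index has already disappeared from the preceding batch. Then sum the path vertices of the true literals.
2. The C-component of $R_s$ now consists of $R_s$ and its vertices $A_{i,0}$ with $\omega_i=1$. It cancels against the component of the mate.
3. Put $a=\omega_{t_s}$. The vertex $N_{s,1-a}$ is now a C-component. Discard it.
4. Sum $N_{s,a}$. The mate has just discarded the only other factor containing its index.
5. Every path of $F$ is broken, since $\omega$ satisfies $\Phi^*$. Discard the C-component of $F$, and sum $H$.
6. Discard the remaining $W$ vertices and path segments of the level.

After level $d$, the value is $Q[X,Y]/Q[X]=P_x(y)$. There were $4(d+1)\Lambda_0$ initial terms, and each required at most $n$ discards. ∎

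## Appendix C. Proof of Theorem 11

We use two published results.

**Two provers** (Feige and Lovász, 1992, building on Babai et al., 1991). Every language in NEXP has a polynomial-time verifier that draws $\tau$ fair bits $\rho$, sends one question to each of two non-communicating provers, and decides from $\rho$ and their answers. On an input in the language, some deterministic strategies make it always accept. On an input of length $\kappa$ outside the language, the acceptance probability is at most $2^{-\kappa}$ for all strategies.

**One prover** (Lund et al., 1992; Shamir, 1992). Every language in PSPACE has a polynomial-time public-coin interactive proof with perfect completeness and soundness error at most $1/2$.

Below, we specify records by polynomial-time conditions on strings of fixed length. Appending the gate values of a checking circuit turns such a condition into a formula in conjunctive normal form. This does not change $\Lambda_\gamma$.

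### C.1 PSPACE

The records are the accepting transcripts. For each of the $\tau$ coins, there is a test of that coin given the preceding transcript. For an input in the language, the $2^\tau$ transcripts of a winning deterministic prover form a $0$-balanced list.

Conversely, take a $\gamma$-balanced list. Let the prover draw each message from its conditional distribution in the list, given the transcript so far. The resulting interaction can be coupled with a random record so that they first differ at any given coin with probability at most $\gamma/2$. The verifier accepts with probability at least $1-\gamma\tau/2=5/6$. Hence the input is in the language.

### C.2 NEXP

A record contains the random string $\rho$ and, for each prover, a sequence
$$
p_0,z_1,p_1,\dots,z_\tau,p_\tau.
$$
Each $z_t$ is a bit, and each $p_t=(q_t,a_t)$ is a question with an answer. The sequence describes a binary search for the question $q$ that this prover receives under $\rho$.

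We require that $q_\tau=q$. For $t<\tau$, we require that $z_{t+1}=0$ if $q<q_t$ and $z_{t+1}=1$ if $q>q_t$, in lexicographic order. The prover's answer is $a_t$ for the first $t$ with $q_t=q$. Finally, the verifier must accept the two answers.

We test each bit of $\rho$ given the earlier bits of $\rho$. We also test each $z_t$ given the preceding part of its own sequence.

**Inputs in the language.** Fix winning deterministic strategies. For each prover, sort the $2^\tau$ random strings by the question they produce. Let $z_1\cdots z_\tau$ be the position of $\rho$ in this order.

For $t<\tau$, let $q_t$ be the last question in the left half of the interval with prefix $z_1\cdots z_t$. Let $q_\tau=q$, and let each $a_t$ be the prover's answer to $q_t$. This gives one record for each $\rho$. Every position occurs once, and $p_t$ is determined by $z_1,\dots,z_t$. The list is therefore $0$-balanced.

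**Inputs outside the language.** Take a $\gamma$-balanced list of length $2^{\tau+\Gamma}$, with empirical distribution $\mu$. Write $\operatorname{Ent}$ for entropy in bits. A bit with success probability $p$ has entropy at least $1-|2p-1|$, so every test satisfies
$$
\operatorname{Ent}(r_{t_s}\mid r_{J_s})\ge1-\gamma. \tag{3}
$$
In particular, $\operatorname{Ent}(\rho)\ge\tau(1-\gamma)$.

For prover $i$ and a record $r$ in the list, put
$$
\pi_i(r)=\prod_{t=0}^{\tau}\mu(p_t\mid p_0,z_1,\dots,p_{t-1},z_t),
$$
using that prover's sequence. The whole sequence has entropy at most $\tau+\Gamma$. By (3), its bits contribute at least $\tau(1-\gamma)$ in the chain rule. Hence
$$
\mathbb E_\mu[-\log_2\pi_i]\le\Gamma+\gamma\tau.
$$

Consider the following strategy, used independently by the two provers. Given $q$, draw $p_0,p_1,\dots$ successively from the conditional distributions above. If $q_t=q$, answer $a_t$. Otherwise set $z_{t+1}$ by comparing $q$ with $q_t$, and continue. Answer arbitrarily if the process fails or reaches a history of probability zero.

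For any record $r$ in the list, the provers reproduce its two answers with probability at least $\pi_1(r)\pi_2(r)$ when the verifier draws its string $\rho$. Their acceptance probability is thus at least
$$
\sum_{\rho:\,\mu(\rho)>0}2^{-\tau}\,\mathbb E_\mu[\pi_1\pi_2\mid\rho]
=\mathbb E_\mu\!\left[\frac{2^{-\tau}\pi_1\pi_2}{\mu(\rho)}\right].
$$
By Jensen's inequality, this is at least
$$
2^{-\tau+\operatorname{Ent}(\rho)-2(\Gamma+\gamma\tau)}\ge2^{-2\Gamma-3\gamma\tau}=2^{-2\Gamma-1}.
$$
The acceptance probability is at most $2^{-\kappa}$, so $\Gamma\ge(\kappa-1)/2$. ∎
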